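# One More Vertex: Risk Curves for Graph Classification Across Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph classifiers are often trained at one graph size and deployed at another. We ask how the best achievable risk can depend on the size $N$ when each of two classes is generated by a graphon. The Bayes exponential risk $\rho_N$ obeys a simple law: $\rho_N^{1/N}$ is nonincreasing. We prove that every sequence obeying this law is realized by a pair of graphons, at all sizes simultaneously, up to an additive error $O(\exp(-N^{1/13}))$. In particular, two graphons can generate exactly the same distribution on $n$ vertices and nearly disjoint distributions on $n+1$ vertices. A linear readout of induced subgraph densities achieves the improvement that the law guarantees, and no learner does essentially better in the worst case.

## 1 Introduction

Bevilacqua, Zhou and Ribeiro (2021) model size extrapolation by letting a graphon determine the label and an environment determine the number of vertices. They show that induced subgraph densities are approximately invariant to the size. Their aim is a classifier that performs as well at the test size as at the training size, even if training uses a single size.

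A larger graph, however, also carries more evidence about its label, so the task itself changes with the environment. *How can the difficulty of a fixed task depend on the graph size?* Must it decrease at some minimum rate? Can a task be impossible on $n$ vertices and easy on $n+1$?

There is reason to doubt the last possibility. Every vertex-deleted subgraph would have to be independent of the label. The vertices would also have to detect their exact number, although they are sampled independently and each pair reveals only one bit.

**Contributions.**

1. We characterize the risk curves of two-graphon tasks up to a stretched-exponential error. Necessity follows quickly from an inequality of Finner (Proposition 1). The main result is sufficiency (Theorem 1).
2. We show that one added vertex can take the optimal accuracy from exactly $1/2$ to $1-o(1)$, even for graphons uniformly close to the constant $1/2$. For $n\ge3$, it cannot take the accuracy to exactly $1$.
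3. We determine the best worst-case extrapolation guarantee given the training risk, and show that subgraph densities attain it.
4. We show that every nonincreasing error curve is approximately realized when classes may be mixtures of graphons.

## 2 Graph Classification: Risk as a Function of Size

**Model.** We use the unattributed case of the causal model of Bevilacqua et al., initially with one graphon per class. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Here $W$ is the probability of an edge, which corresponds to $1-W$ in their convention.

**Definition 1 (Two-graphon task).** Fix graphons $W_0,W_1$. The label $Y$ is uniform on $\{0,1\}$. The variables $U_v$ and $Z_{uv}=Z_{vu}$ are independent and uniform on $[0,1]$. The graph on $[N]$ contains the edge $uv$ when $Z_{uv}\le W_Y(U_u,U_v)$. We write $P_b^N$ for its law given $Y=b$, and $\mathbb E_b$ for the corresponding expectation.

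**Definition 2 (Risk curve).** A *score* is a real function $s$ of graphs on $[N]$. Its exponential risk is
$$R_N(s)=\tfrac12\big(\mathbb E_0e^{s}+\mathbb E_1e^{-s}\big).$$
The score is *balanced* if these two expectations are equal. The *risk curve* and the *Bayes error* are, for $N\ge2$,
$$\rho_N=\inf_sR_N(s)=\sum_G\sqrt{P_0^N(G)P_1^N(G)},\qquad \mathrm{err}_N=\frac12\sum_G\min\{P_0^N(G),P_1^N(G)\}.$$

The formula for $\rho_N$ follows by minimizing at each $G$ separately. Thus $\rho_N$ is the Hellinger affinity of the two classes, and $2\,\mathrm{err}_N\le\rho_N\le1$. Any score can be balanced by adding a constant, without increasing its risk.

**Erdős–Rényi example.** For two constant graphons the edges are independent, so $\rho_N=\rho_2^{\binom N2}$.

**Rare hubs example.** Let $W_0=0$, and let $W_1$ be the indicator that at least one endpoint lies in a fixed set of measure $\gamma$. Then $\rho_N=(1-\gamma)^{N/2}$.

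## 3 The Possible Risk Curves

We first bound how slowly the risk can decrease. For graphs $F$ on $[n]$ and $G$ on $[N]$, let $t_{\rm ind}(F,G)$ be the fraction of injections $[n]\to[N]$ that induce $F$. A score $s$ at size $n$ extends to every size $N\ge n$ by
$$s^{\uparrow}(G)=\frac Nn\sum_F t_{\rm ind}(F,G)\,s(F). \tag{1}$$
The sum includes disconnected graphs. Their counts are determined by $N$ and the connected counts (Whitney, 1932). So (1) is a function of $N$ and of the representation $\Gamma_{\text{1-hot}}$ of Bevilacqua et al., with subgraphs of size at most $n$.

**Proposition 1 (Guaranteed gain from size).** *For every two-graphon task, every balanced score $s$ at size $n$, and every $N\ge n$,*
$$R_N(s^\uparrow)\le R_n(s)^{N/n}.$$
*Predicting label $1$ with probability $1/(1+e^{-2s^\uparrow})$ has error at most $\frac12R_n(s)^{N/n}$. Moreover, $\rho_N^{1/N}$ is nonincreasing in $N$.*

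In other words, the information per vertex, $-N^{-1}\log\rho_N$, never decreases. It is constant in the rare hubs example.

### 3.1 Realizing Every Admissible Curve

Call a sequence $(r_N)_{N\ge2}$ in $[0,1]$ *admissible* if $r_N^{1/N}$ is nonincreasing. Fix $\eta\in(0,\frac12)$ and put
$$\delta_N=C\exp(-N^{1/13}),$$
where $C$ is a sufficiently large constant depending only on $\eta$.

**Theorem 1 (Realization of risk curves).** *For every admissible sequence there are graphons $W_0,W_1$, with values in $[\frac12-\eta,\frac12+\eta]$, such that*
$$r_N\le2\,\mathrm{err}_N\le\rho_N\le r_N+\delta_N\qquad\text{for all }N\ge2.$$

The error term does not depend on the sequence, and the lower bound has no error term. Taking $r_N=1$ for $N\le n$ and $r_N=0$ afterwards gives the following.

**Corollary 1 (One more vertex).** *For every $n\ge2$ there are graphons with*
$$P_0^n=P_1^n\qquad\text{and}\qquad d_{\rm TV}(P_0^{n+1},P_1^{n+1})\ge1-\delta_{n+1}.$$

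For this task, all subgraph densities up to size $n$ have the same mean in both classes. Yet, for large $n$, a single random subgraph of size $n+1$ almost always reveals the label.

**The construction.** Each vertex draws an independent threshold $\tau$ with $\mathrm P(\tau>N)=r_N^{1/N}$. Admissibility says exactly that such a distribution exists. We arrange that the graph is independent of the label when all its thresholds exceed $N$, an event of probability $r_N$. Otherwise the label can be decoded with high probability.

To achieve this, we give each vertex linear equations involving few variables. The equations of all vertices have a common solution while $N$ is below every threshold, and almost never have one afterwards. Each vertex privately solves its own equations. The edges reveal these private solutions up to a shift common to all vertices. A common solution supplies a shift that exchanges the two labels, which hides the label perfectly.

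**The error term.** On a finite range of sizes, a curve that obeys the law with a small margin is attained exactly.

**Corollary 2 (Exact realization).** *Let $r_N\in[\delta_N,1]$ for $2\le n_0\le N\le n_1$, and suppose that $r_{N+1}^{1/(N+1)}\le(r_N-\delta_N)^{1/N}$ for $n_0\le N<n_1$. Then some two-graphon task has $\rho_N=r_N$ for all $n_0\le N\le n_1$.*

Without a margin, some error is unavoidable.

**Proposition 2 (No perfect jump).** *There is an absolute $c>0$ such that, for any two graphons and any $n\ge3$, the equality $P_0^n=P_1^n$ implies $\mathrm{err}_{n+1}\ge c\,8^{-n}$.*

### 3.2 Consequences for Extrapolation

Consider a learner that knows the entire joint law of label and graph at all sizes up to $n$. It must classify a fresh graph of size $N>n$. Using (1), it can guarantee error $\frac12\rho_n^{N/n}$. It cannot guarantee essentially more, even if it is promised that the test task is nearly noiseless.

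**Corollary 3 (Optimality of subgraph densities).** *For every $n\ge2$ and $r\in[0,1]$ there is a pair of two-graphon tasks such that:*

1. *They have the same joint law of label and graph at all sizes up to $n$, with $r\le\rho_n\le r+\delta_n$.*
2. *Both have $\mathrm{err}_N\le\delta_N$ for every $N>n$.*
3. *For every $N>n$, every learner has error at least $\frac12r^{N/n}$ on one of them.*

On both tasks, applying (1) to the optimal training score gives error at most $\frac12(r+\delta_n)^{N/n}$.

The full model of Bevilacqua et al. also allows the graphon to be random given the label. The Bayes error is still nonincreasing, since a classifier can discard vertices. This is essentially the only constraint.

**Corollary 4 (Mixtures of graphons).** *For every nonincreasing sequence $(a_N)_{N\ge2}$ in $[0,\frac12]$, some task with a uniform label and a mixture of graphons in each class satisfies $a_N\le\mathrm{err}_N\le a_N+\delta_N$ for all $N\ge2$.*

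## 4 Related Work

**Size generalization.** Transferability results bound how a model's output changes with the input size, and yield generalization bounds under regularity assumptions (Ruiz et al., 2020; Maskey et al., 2022; Levin et al., 2025). Yehudai et al. (2021) exhibit failures of message passing when local structure changes with size. Tahmasebi and Weber (2026) obtain minimax sample complexities when the target transfers exactly between sizes. We study how the optimal risk itself changes, with unlimited data and no restriction on the classifier.

**Distinguishing graphons.** Magner et al. (2019) study the power of graph convolutional networks on two-graphon tasks. Dan (2026) relates the sample complexity of testing to the lowest order at which a difference appears in subgraph counts. It is classical that finitely many densities need not determine a graphon (see Lovász, 2012), but this fact does not quantify the separation at the next size. A graphon with $q\ge2$ blocks is determined by its sample of size $4q^2-q$ (Grzesik et al., 2024), so Corollary 1 cannot hold with a bounded number of blocks.

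The closest example we know is the familiar graphon of a nondegenerate alternating form on $\mathbb F_2^d$. A rank test separates it from the constant $1/2$ at sizes slightly above $d$, but the two laws already differ at size $4$. We know of no earlier one-vertex jump from equality to near singularity, and no earlier characterization of risk curves.

**Product inequalities.** Proposition 1 is a direct application of Finner (1992). With $\lfloor N/n\rfloor$ in place of $N/n$, it is Hoeffding's (1963) argument for U-statistics.

**Secret sharing and parity constructions.** Our equations are Shamir's (1979) threshold scheme, written as a span program (Karchmer and Wigderson, 1993). Using inner threshold schemes to count participants within groups is an idea found in Komargodski et al. (2016). Hiding a bit through shifts of locally solvable parity constraints follows Cai, Fürer and Immerman (1992). We select variables by the isolation method of Valiant and Vazirani (1986). Nerem et al. (2026) use parity gadgets with explicit revelation probabilities to prove hierarchies for random-feature message passing. What we add is an exact vertex counter that works within a single graphon, with no shared randomness, no vertex attributes, and one noisy bit per pair.

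## 5 Conclusions

Monotonicity of the information per vertex characterizes two-graphon risk curves up to $\delta_N$. Subgraph densities deliver the gain that this law guarantees. Any further gain can be completely invisible in the training distribution.

The construction concerns large sizes, and we have not optimized its constants. It does not describe the fine behavior of risks below $\delta_N$. In particular, the smallest possible error after a one-vertex jump remains open between $c\,8^{-n}$ and $\delta_{n+1}$.

# Supplementary Material

## A Proof of Proposition 1

We use the following form of Finner's inequality. If $\Phi_1,\dots,\Phi_M$ are nonnegative functions of independent random variables, and each variable enters at most $d$ of them, then
$$\mathbb E\prod_i\Phi_i^{1/d}\le\prod_i(\mathbb E\Phi_i)^{1/d}.$$

Index the functions by the $M$ injections $\phi:[n]\to[N]$, and set $\Phi_\phi=\exp(s(G[\phi]))$, where $G[\phi]$ is the graph induced on $[n]$. Each $U_v$ and each $Z_{uv}$ enters at most $d=Mn/N$ of them. Since $\prod_\phi\Phi_\phi^{1/d}=e^{s^\uparrow}$ and $s$ is balanced,
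$$\mathbb E_0e^{s^\uparrow}\le(\mathbb E_0e^s)^{N/n}=R_n(s)^{N/n}.$$
The same argument bounds $\mathbb E_1e^{-s^\uparrow}$.

Given the graph, the randomized prediction errs with probability $e^{\pm s^\uparrow}/(e^{s^\uparrow}+e^{-s^\uparrow})\le\frac12e^{\pm s^\uparrow}$, with the plus sign for label $0$. This gives the error bound. Taking the infimum over balanced scores gives $\rho_N\le\rho_n^{N/n}$. ∎

## B Proof of Theorem 1

Put $x_k=2^k$. *Level* $k\ge1$ handles the thresholds in
$$T_k=\{t\in\mathbb Z:x_{k-1}^{12}<t\le x_k^{12}\}.$$
These sets partition $\{2,3,\dots\}$. Let $k_N$ be the level containing $N$, so that $N^{1/12}\le x_{k_N}<2N^{1/12}$. Positive constants $c,C'$ may change from line to line.

### B.1 Linear equations that count vertices

Fix a level $k$ and write $x=x_k$, $m=x^7$ and $B=x^3$. Let $\mathbb K$ be the field with $2^{14x}$ elements. Fix distinct nonzero points $\xi_{j,d}\in\mathbb K$ for $j\in[m]$ and $d\in[3B]$. The *baseline* of $t\in T_k$ is
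$$L(t)=B\max\{0,\lfloor t/(mB)\rfloor-1\}.$$
There are at most $x^2$ baselines, each at most $x^5$. The definition gives $0<t-mL(t)<2mB$. It also shows that every nonnegative integer within $B$ of $t/m$ lies in $[L(t),L(t)+3B]$.

**Variables.** For each baseline $L$, the unknowns are the following polynomials over $\mathbb K$:

- $f_L$, of degree less than $2mB$;
- $g_{L,j,d}$, of degree less than $L+d$, for $j\in[m]$ and $0\le d\le3B$.

The zero polynomial has degree $-\infty$. Each coefficient counts as $14x$ binary variables. Different levels use disjoint variables.

**Equations.** A vertex has one threshold $\tau\in\{2,3,\dots,\infty\}$. Its *type* at level $k$ is a triple $(j,a,t)$. Here $j\in[m]$ is its *group* and $a\in\mathbb K\setminus\{0\}$ is its *point*. We set $t=\tau$ if $\tau\in T_k$, and $t=*$ otherwise. The vertex imposes
$$g_{L,j,d}(a)=0\qquad\text{for all }L,d. \tag{2}$$
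If $t\ne*$, it also imposes, for $L=L(t)$ and a bit $b$,
$$\deg f_L<t-mL,\qquad f_L(\xi_{i,d})=g_{L,i,d}(0)\quad(i\in[m],\ d\in[3B]), \tag{3}$$
$$f_L(0)+\sum_{i=1}^mg_{L,i,0}(0)=b. \tag{4}$$
These conditions are linear over $\mathbb F_2$, and homogeneous except for $b$.

The *scope* of a type is the set of binary variables in its equations. Equation (2) involves $O(x^2\cdot x^3\cdot x^5)$ coefficients, and (3)–(4) involve $O(mB)=O(x^{10})$. Every scope therefore has size $O(x^{11})$. The numbers of types and of variables at level $k$ are both at most $2^{O(x)}$.

**Lemma 1.** *Fix thresholds $\tau_1,\dots,\tau_N$ and take $b=1$.*

*(a) If $\min_v\tau_v>N$, then for all choices of groups and points, the equations of the $N$ vertices have a common solution at every level.*

*(b) Suppose $\min_v\tau_v\le N$, and choose all groups and points independently and uniformly. With probability at least $1-\exp(-cN^{1/12})$, some level $k\le k_N$ has no common solution.*

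*Proof.* (a) Each pair $(k,L)$ has its own variables, so we treat one such pair. If no vertex imposes (3)–(4) for it, set all its polynomials to zero. Otherwise let $n_j$ be the number of vertices in group $j$, and put
$$\pi_j(X)=\prod_{v\text{ in group }j}(1-X/a_v).$$
This polynomial has degree $n_j$, vanishes at the points of group $j$, and has $\pi_j(0)=1$.

If some $n_j<L$, take $g_{L,j,0}=\pi_j$ for one such $j$ and set all other polynomials to zero. Then (2)–(4) hold.

If all $n_j\ge L$, take
$$f_L(X)=\prod_{j=1}^m\ \prod_{d=1}^{\min(3B,\,n_j-L)}(1-X/\xi_{j,d}),$$
together with $g_{L,j,0}=0$ and $g_{L,j,d}=f_L(\xi_{j,d})\pi_j$ for $d\ge1$. The latter is zero when $L+d\le n_j$, and otherwise has degree at most $n_j<L+d$. Also $f_L(0)=1$, and $\deg f_L\le N-mL<t-mL$ for every threshold $t$ present with baseline $L$. Hence all equations hold.

(b) Fix a vertex with threshold $t\le N$. Work at the level of $t$, with $L=L(t)$. Call a set of $t$ vertices *good* if its points are distinct and its group counts $n_j'$ all lie in $[L,L+3B]$. The set need not contain the fixed vertex.

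Suppose a good set exists. Then (2) forces $g_{L,j,d}=0$ for $0\le d\le n_j'-L$, since this polynomial has more roots than its degree. By (3), $f_L$ has at least $\sum_j(n_j'-L)=t-mL$ distinct roots, so $f_L=0$. Equation (4) now reads $0=1$.

It remains to find a good set. We have $t^2\le x^{24}\le2^{12x}$, so a given $t$-set has a repeated point with probability at most $4^{-x}$. Each group count is binomial with mean at most $x^5$. By Bernstein's inequality, the set fails to be good with probability at most
$$4^{-x}+2m\exp\Big(-\frac{B^2}{2x^5+2B/3}\Big)\le4^{-x}+2x^7e^{-x/3}.$$
The failure probability is also strictly below $1$ for every $t$, since an allocation that is as even as possible, with distinct points, is good. It is therefore at most $\exp(-ct^{1/12})$ for all $t\ge2$, with an absolute $c>0$.

Take $\lfloor N/t\rfloor\ge N/(2t)$ disjoint $t$-sets. By independence, all of them fail with probability at most $\exp(-cNt^{-11/12}/2)\le\exp(-cN^{1/12}/2)$. ∎

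### B.2 A graph that reveals assignments up to a common shift

Suppose each level $k$ has a set $I_k$ of binary variables and a set $\Theta_k$ of types, and each type $\theta$ has a scope $S(\theta)\subseteq I_k$. Assume that, for a constant $D\ge1$,
$$|I_k|,\ |\Theta_k|\le2^{Dx_k},\qquad|S(\theta)|\le w_k:=Dx_k^{11}.$$
A *record* is a sequence $(\theta_k,z_k)_{k\ge1}$ with $\theta_k\in\Theta_k$ and $z_k\in\mathbb F_2^{S(\theta_k)}$.

**Lemma 2.** *There are an auxiliary random variable $\omega$ and a symmetric measurable kernel $\mathcal W$ on pairs (record, $\omega$), with values in $[\frac12-\eta,\frac12+\eta]$, that satisfy the following. Fix any $N\ge2$ records, draw independent copies $\omega_v$, and draw edges independently according to $\mathcal W$.*

*(a) For any vectors $y_k\in\mathbb F_2^{I_k}$, replacing every $z_{v,k}$ by $z_{v,k}+y_k|_{S(\theta_{v,k})}$ leaves the law of the graph unchanged.*

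*(b) A decoder that sees only the graph recovers, for all $k\le k_N$, all types $\theta_{v,k}$ and all sums*
$$z_{v,k}(i)+z_{v',k}(i),\qquad i\in S(\theta_{v,k})\cap S(\theta_{v',k}).$$
*It fails with probability at most $C'\exp(-2N^{1/13})$, where $C'$ depends only on $D$ and $\eta$.*

*Proof.* The variable $\omega$ has the following independent components:

- a uniform *color* $\chi\in\{0,\dots,6\}$ and a uniform *sign* $\sigma\in\{0,1\}$;
- a *role* $p\ge0$, with $\mathrm P(p=j)=1/((j+1)(j+2))$;
- a level $l\ge1$, with $\mathrm P(l=k)=1/(k(k+1))$;
- for each $k$, a uniform *mask* $\mu_k\in\mathbb F_2^{I_k}$;
- for each $k$, a set $M_k\subseteq I_k$ whose membership events are pairwise independent, each with probability $q_k\in[1/(8w_k),1/(4w_k)]$.

We generate $M_k$ from a seed of $O(x_k)$ bits. Embed $I_k$ in a binary field of size $2^{O(x_k)}$ with at least $8w_k$ elements, and apply a uniformly random affine function on that field. Keep the elements whose images begin with $\lceil\log_2(4w_k)\rceil$ zero bits.

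The *public string* $\mathrm{pub}_v$ concatenates, over $k=1,2,\dots$, fixed-length binary codes for $\theta_{v,k}$, the seed of $M_{v,k}$, and the indicator of $l_v=k$. Levels up to $k_N$ occupy its first $J=O(N^{1/12})$ bits.

Say that $u$ *reads* $v$ if $\chi_u-\chi_v\in\{1,2,4\}$ modulo $7$. Of two vertices with different colors, exactly one reads the other. Any two colors have a common reading color, because every residue is a difference of two elements of $\{1,2,4\}$. When $u$ reads $v$, define
$$\mathrm{ans}(u,v)=\begin{cases}\mathrm{pub}_v(p_u)&\text{if }p_u\ge1,\\ z_{v,k}(i)+\mu_{u,k}(i)&\text{if }p_u=0,\ l_u=k,\ M_{u,k}\cap S(\theta_{v,k})=\{i\},\\ 0&\text{otherwise.}\end{cases}$$
Put $\alpha_v=4\chi_v+2\sigma_v+1/(p_v+1)\in(0,27]$. The kernel is
$$\mathcal W_{uv}=\mathcal W_{vu}=\begin{cases}\frac12+\eta(-1)^{\mathrm{ans}(u,v)+\sigma_u+\sigma_v}&\text{if $u$ reads $v$},\\[2pt] \frac12+\frac\eta{54}(\alpha_u+\alpha_v)&\text{if }\chi_u=\chi_v.\end{cases}$$

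(a) Add $y_k$ to every mask $\mu_{u,k}$ as well. This preserves the joint law of the $\omega_u$ and restores every value of the kernel.

(b) Let $A$ be the adjacency matrix. We use the following consequence of Hoeffding's inequality. Suppose $h$ independent voters each participate with probability at least $\pi$, and participants are correct with probability $\frac12+\gamma$. Then a strict correct majority fails to occur with probability at most
$$\big(1-\pi+\pi e^{-2\gamma^2}\big)^h\le e^{-h\pi\gamma^2}. \tag{5}$$

*Step 1: colors, signs and roles.* Given $\omega_v$, the edges at $v$ are independent. An edge to a vertex of another color has mean $\frac12$, because that vertex's sign is uniform and does not affect the answer. Every edge at $v$ therefore has mean
$$\frac12+\frac\eta{378}\Big(8\chi_v+2\sigma_v+\frac1{p_v+1}+\bar\alpha\Big),\qquad\bar\alpha=\mathbb E\Big[2\sigma+\frac1{p+1}\Big].$$
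Different values of $(\chi_v,\sigma_v,\min(p_v,J+1))$ give means at least $c/J^2$ apart. By Hoeffding's inequality, the degrees determine all these triples except with probability $2N\exp(-cN/J^4)$.

*Step 2: public strings.* Fix $v$ and $j\le J$. Each other vertex $u$ reads $v$ with role $j$ with probability at least $c/J^2$. For such $u$, the bit $1+A_{uv}+\sigma_u+\sigma_v$ equals $\mathrm{pub}_v(j)$ with probability $\frac12+\eta$. By (5), majority votes recover the first $J$ bits of all public strings except with probability $NJ\exp(-cN/J^2)$.

*Step 3: sums.* Fix $v\ne v'$, a level $k\le k_N$, and a variable $i$ in both of their scopes $S,S'$. Call a third vertex $u$ *useful* if it reads both, has $p_u=0$ and $l_u=k$, and satisfies $M_{u,k}\cap(S\cup S')=\{i\}$. By pairwise independence, the last event has probability at least $q_k-2w_kq_k^2\ge q_k/2$. So $u$ is useful with probability at least $c/(k_N^2N^{11/12})$.

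For useful $u$, the mask and the sign of $u$ cancel in
$$A_{uv}+A_{uv'}+\sigma_v+\sigma_{v'}\pmod 2.$$
This bit equals $z_{v,k}(i)+z_{v',k}(i)$ with probability $\frac12+2\eta^2$. By (5), the majority fails with probability at most $C'\exp(-cN^{1/12}/\log^2N)$. There are only polynomially many choices of $(v,v',k,i)$.

All these failure events are defined using the true sets of voters. When the earlier steps succeed, the decoder knows those sets and the required signs. A union bound, with $J=O(N^{1/12})$, proves (b). ∎

### B.3 The two graphons

In class $b$, each vertex independently draws:

1. a threshold with $\mathrm P(\tau>N)=r_N^{1/N}$ for all $N\ge2$;
2. a uniform group and point at every level;
3. at every level, a uniform solution $z_k$, on its scope, of its own equations with right-hand side $b$;
4. the auxiliary variable $\omega$.

The solutions in step 3 exist: use zero for $b=0$, and Lemma 1(a) with one vertex for $b=1$. These data take values in a standard Borel space, so their law is the image of Lebesgue measure under a measurable map $\psi_b$. Define $W_b(u,u')=\mathcal W(\psi_b(u),\psi_b(u'))$.

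Put $\beta=\mathrm P(\min_{v\le N}\tau_v>N)$, which equals $r_N$. We prove
$$\beta\le2\,\mathrm{err}_N\le\rho_N\le\beta+\delta_N. \tag{6}$$
The argument applies to any joint law of the thresholds that is the same in both classes.

**Lower bound.** The thresholds and types have the same law in both classes. Condition on them, and suppose all thresholds exceed $N$. Lemma 1(a) gives a common solution $y_k$ with right-hand side $1$ at every level. Adding it turns the independent uniform solutions for class $0$ into independent uniform solutions for class $1$. By Lemma 2(a), the conditional laws of the graph coincide. Thus $P_0^N$ and $P_1^N$ share a component of mass $\beta$, and $2\,\mathrm{err}_N\ge\beta$.

**Upper bound.** Run the decoder of Lemma 2(b). If it succeeds, we know the assignments at levels $k\le k_N$ up to a common shift: for each variable, subtract its value at the first vertex whose scope contains it. Call a bit $b'$ *feasible* if some common shift makes every vertex's assignment solve that vertex's equations with right-hand side $b'$, at all these levels. Output the feasible bit if it is unique, and otherwise abstain.

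When decoding succeeds, the true label is feasible. If both bits are feasible, the sum of the two shifts is a common solution with right-hand side $1$ at every level $k\le k_N$. Lemmas 1(b) and 2(b) therefore give, in each class,
$$\mathrm P(\text{wrong output})\le\zeta,\qquad\mathrm P(\text{abstain})\le\beta+\zeta,$$
where $\zeta=C'\exp(-2N^{1/13})$. Split the sum defining $\rho_N$ according to the three outputs, and apply Cauchy–Schwarz to each part. This yields $\rho_N\le\beta+\zeta+2\sqrt\zeta\le\beta+\delta_N$. ∎

## C Proofs of Corollaries 2–4

**Corollary 2.** Let $\mathcal B=\prod_{N=n_0}^{n_1}[r_N-\delta_N,r_N]$. Every $u\in\mathcal B$ is admissible when extended by $1$ below $n_0$ and by $0$ above $n_1$. Let $\rho(u)$ be the risk curve, on $[n_0,n_1]$, of the task built from $u$ in Appendix B.

The construction depends on $u$ only through the law of $\tau$, which is continuous in $u$ and supported on $\{n_0,\dots,n_1+1\}$. Graph probabilities are polynomials in that law, so $\rho(u)$ is continuous. By Theorem 1, the map $u\mapsto r-(\rho(u)-u)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $\rho(u)=r$. ∎

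**Corollary 3.** Use two independent copies of the equations, on disjoint variables, with right-hand sides $b$ and $b'$. In the first copy, $\tau=\infty$ with probability $r^{1/n}$ and $\tau=2$ otherwise. In the second, $\tau=n+1$ always. Lemma 2 applies with $D$ doubled and gives four graphons $W_{bb'}$, with laws $P_{bb'}^N$. Applying Appendix B.3 to one copy at a time shows:

- $P_{b0}^N=P_{b1}^N$ for $N\le n$;
- for each $b'$, the task $(W_{0b'},W_{1b'})$ satisfies (6) with $\beta=r^{N/n}$;
- for $N>n$, the bit $b'$ can be decoded with error at most $\delta_N$.

Take the tasks $(W_{00},W_{11})$ and $(W_{01},W_{10})$. The first two facts give claim 1, and the third gives claim 2.

A learner receives the same information in both tasks, so it produces the same, possibly randomized, classifier $h$. Its two errors sum to
$$\frac12\sum_{b'\in\{0,1\}}\big[P_{0b'}^N(h=1)+P_{1b'}^N(h=0)\big]\ge r^{N/n},$$
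by the second fact. This gives claim 3. ∎

**Corollary 4.** Draw one threshold $T$, independently of the label, with $\mathrm P(T>N)=2a_N$, and give it to every vertex. Given $(Y,T)$, the graph is a sample from a graphon. Now apply (6) with $\beta=2a_N$. ∎

## D Proof of Proposition 2

The *overlap* of two finite measures $Q_0,Q_1$ on a finite set is $\sum\min(Q_0,Q_1)$.

**Lemma 3.** *There is $\kappa>0$ such that any two mixtures of graphons with equal $3$-vertex laws have $4$-vertex laws of overlap at least $\kappa$.*

*Proof.* The set of $4$-vertex laws of graphons is compact (Lovász, 2012), and so is its convex hull. Since overlap is continuous, it suffices to rule out disjoint supports.

Suppose the supports are disjoint. Say that a graph *occurs* if it has positive probability as an induced sample. By Ramsey's theorem, $K_4$ or its complement occurs in each mixture. We may therefore assume that $K_4$ occurs only in the second, and its complement only in the first.

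If a graph occurs, then so does some graph obtained by replacing a chosen vertex by four copies with the same outside neighborhood. Indeed, given the graphon and the other latent positions, a neighborhood of probability $q>0$ is repeated four times with probability $q^4>0$. In the first mixture, two of the copies must be nonadjacent. In the second, two must be adjacent.

The triangle occurs in the second mixture, hence in both. In the first, doubling a vertex of an edge gives the $3$-vertex path, and doubling a vertex of a triangle gives $K_4$ minus an edge. The path then occurs in the second mixture too. Doubling its middle vertex there also gives $K_4$ minus an edge, a contradiction. ∎

Now suppose $P_0^n=P_1^n$ and put $m=n-3$. Given $U=(U_1,\dots,U_m)$, let $q_S$ be the probability that a new vertex has neighborhood $S\subseteq[m]$ among the first $m$ vertices. New vertices conditioned on this neighborhood have independent, identically distributed latent positions. They thus form a sample from a graphon, whose $4$-vertex law we denote by $\Lambda_{U,S}$. This law is arbitrary if $q_S=0$. Both $q_S$ and $\Lambda_{U,S}$ depend on the class.

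For graphs $H$ on $[m]$ and $F$ on four vertices, define
$$Q_b^{(j)}(H,S,F)=\mathbb E_b\big[\mathbf 1\{G|_{[m]}=H\}\,q_S^j\,\Lambda_{U,S}(F)\big].$$
The measure $Q_b^{(1)}$ has total mass $1$. The measure $Q_b^{(4)}$ is the restriction of $P_b^{n+1}$ to graphs whose last four vertices have the same neighborhood in $[m]$.

Summing $Q_b^{(3)}(H,S,F)$ over the edges at the fourth vertex of $F$ gives the probability of an $n$-vertex graph, which does not depend on $b$. We can therefore normalize and apply Lemma 3 for each $(H,S)$. The overlap of $Q_0^{(3)}$ and $Q_1^{(3)}$ is then at least
$$\kappa\,\mathbb E_0\sum_Sq_S^3\ge\kappa4^{-m},$$
by convexity, since the $2^m$ numbers $q_S$ sum to $1$.

For all $q,\gamma\ge0$ we have $q^4\ge\gamma q^3-\gamma^3q$, as the cases $q\ge\gamma$ and $q<\gamma$ show. Hence $Q_b^{(4)}\ge\gamma Q_b^{(3)}-\gamma^3Q_b^{(1)}$, and
$$2\,\mathrm{err}_{n+1}\ge\gamma\kappa4^{-m}-2\gamma^3.$$
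Choosing $\gamma=\frac12\sqrt\kappa\,2^{-m}$ gives $2\,\mathrm{err}_{n+1}\ge\frac14\kappa^{3/2}8^{-m}$. ∎
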